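# Tight Generalization Bounds of Non-convex Adversarial Training

Claude

*Autonomous unpublished manuscript*

## Abstract

In adversarial training, the gap between robust training loss and robust test loss widens as training continues. Xiao et al. (2022) bounded this gap by showing that the adversarial loss is $\eta$-approximately smooth, with $\eta$ proportional to the attack radius $\epsilon$. We determine how far their non-convex bound can be improved. Consider $T$ steps of stochastic gradient descent (SGD) on $n$ samples with their step sizes $1/(\beta t)$. Under approximate smoothness alone, the worst-case cost of the attack has order $\eta T/n$, and an attack that always returns a strict local maximizer attains it. When the inner problem is solved exactly, the cost has order $(\eta T)^{2/3}/n$. In both cases we prove a lower bound on the generalization gap itself, and an upper bound that matches it up to the classical term for standard training. The bounds extend to arbitrary step size schedules. They locate the correct early stopping time, show that reordering the step sizes can remove a constant gap, and show that weight averaging does not improve either rate.

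## 1 Introduction

Adversarial training (Madry et al., 2018) is the standard way to make a neural network robust to small input perturbations. It suffers from *robust overfitting* (Rice et al., 2020): the robust training error keeps falling while the robust test error stalls or rises. A theory of this phenomenon should say how the gap depends on the number of steps $T$, the sample size $n$ and the attack radius $\epsilon$. It should also cover non-convex losses.

Algorithmic stability is a natural tool for this question. For a bounded, Lipschitz, $\beta$-smooth loss and step sizes $1/(\beta t)$, Hardt et al. (2016) bounded the generalization gap of SGD by $\mathcal O(\sqrt T/n)$. The adversarial loss is a maximum of smooth functions, so it need not be smooth. Two existing analyses apply to it.

The first is due to Xiao et al. (2022). They observed that the gradient of the adversarial loss is Lipschitz up to an additive error $\eta=2L_z\epsilon$. Their Theorem 5.3 gives the bound $\mathcal O(\eta T+T/n)$, and their Theorem A.1 refines it to $\mathcal O(\sqrt{\eta T/n}+\sqrt T/n)$. Their lower bound concerns the distance between parameters in the convex case, so it does not show whether either non-convex bound is attained. They also point out that their analysis assigns the same order to weak and strong attacks.

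The second analysis uses weak convexity. A bound of Lei et al. (2021), specialized to minimization, gives $\mathcal O((T^2/n^3)^{1/5})$. This bound does not improve as $\epsilon\to0$.

Neither analysis gives the correct rate. We prove that adversarial training with exact attacks satisfies

$$
|\mathcal E_{gen}|\ \lesssim\ \overbrace{\frac{(\eta T)^{2/3}}{n}}^{\text{cost of the attack}}+\overbrace{\frac{\sqrt T}{n}}^{\text{standard training}},
\tag{1.1}
$$

and we construct adversarial training problems that attain the first term. For general approximately smooth losses, and for weak attacks, the first term must be replaced by $\eta T/n$, which is again attained. Our contributions are the following.

- **Lower bounds.** For every step size schedule, we construct a problem of polynomial dimension whose robust generalization gap is large for every training set.
- **Matching upper bounds.** We obtain the sharp dependence of the attack term on $\epsilon$, $T$ and $n$. The rates separate exact attacks from locally optimal ones.
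- **Training techniques.** We quantify the effect of early stopping, the order of the step sizes, and weight averaging.
- **Technical tool.** The instability caused by the attack does not grow when many samples are replaced at once. Replacing samples in blocks turns this into a bound of second order in $\epsilon$.

Sec. 2 reviews related work and Sec. 3 fixes notation. Sec. 4 develops the stability tools, Sec. 5 states the bounds, and Sec. 6 applies them. All proofs are in Appendix A.

## 2 Related Work

**Stability of Adversarial Training.** Farnia and Ozdaglar (2021) treated strongly concave inner problems. Xing et al. (2021) applied the non-smooth convex analysis of Bassily et al. (2020). After Xiao et al. (2022), Wang et al. (2024) gave data-dependent bounds, and Cheng et al. (2024) compared vanilla and free adversarial training. For vanilla training with step sizes $q/(\beta t)$ and fixed $\epsilon$, both works have worst-case order $(T/n)^{q/(q+1)}$. Xiao et al. (2024) used the weak convexity of the adversarial loss to design a different, stable algorithm. We study SGD itself.

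**Stability without Convexity or Smoothness.** Lei et al. (2021) combined a recursion for squared distances with the burn-in argument of Hardt et al. (2016). Theirs is the closest earlier upper bound for exact attacks, and our Lemma 4.1(3) is an $\epsilon$-dependent recursion of the same kind. Lei and Ying (2020) used a second-order expansion to pass from stability to generalization, one sample at a time. Zhang et al. (2021) proved stability lower bounds for smooth non-convex losses, using negative curvature to amplify a perturbation.

**Lower Bounds on Generalization.** Our construction borrows several ideas from stochastic convex optimization. Steps in fresh orthogonal directions come from Bassily et al. (2020). Directions that are penalized only by unseen samples come from Feldman (2016), and Amir et al. (2021) steered gradient descent toward such directions. Storing past samples in the iterate appears in Schliserman et al. (2024), Livni (2024) and Vansover-Hager et al. (2025). We realize these mechanisms within an attack of radius $\epsilon$ and amplify them at the largest rate that smoothness permits.

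## 3 Preliminaries of Stability

Let $S=(z_1,\dots,z_n)$ be drawn i.i.d. from $\mathcal D$. For a loss $h$, write $R_{\mathcal D}(\theta)=\mathbb E_{z\sim\mathcal D}\,h(\theta,z)$ and $R_S(\theta)=\frac1n\sum_i h(\theta,z_i)$.

**Algorithms.** Starting from a fixed $\theta^0\in\mathbb R^d$, we run

$$
\theta^t=\theta^{t-1}-\alpha_tF(\theta^{t-1},z_{i_t}),\qquad \alpha_t>0,\quad t=1,\dots,T,
$$

where $F$ is specified in Sec. 4. The indices $i_t$ are independent of $S$. They are either sampled uniformly with replacement or obtained by cycling through a random permutation. All results cover both schemes, and all maps are assumed measurable.

**Generalization Gap.** Let $\mathcal E_{gen}=\mathbb E[R_{\mathcal D}(\theta^T)-R_S(\theta^T)]$. For a fixed index sequence and an independent copy $(z_1',\dots,z_n')$ of $S$, put

$$
\mathcal E_i=\mathbb E\big[h(\theta^T,z_i')-h(\theta^T,z_i)\big].
$$

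Then $\mathcal E_{gen}$ is the expectation of $\frac1n\sum_i\mathcal E_i$ over the index sequence.

## 4 Stability of Non-convex Adversarial Training

**Adversarial Loss.** For a standard loss $g$, let

$$
h(\theta,z)=\max_{\|z'-z\|_p\le\epsilon}g(\theta,z').
\tag{4.1}
$$

We use Assumption 4.1 of Xiao et al. (2022), together with the boundedness required by their non-convex theorem.

**Assumption 4.1.** The loss $g$ takes values in $[0,B]$ and is $L$-Lipschitz in $\theta$. The gradient $\nabla_\theta g$ is $\beta$-Lipschitz in $\theta$, and $L_z$-Lipschitz in $z$ with respect to $\|\cdot\|_p$.

Rescaling $\theta$ and the loss makes $L=\beta=1$. It replaces $\alpha_t$, $\eta$ and $B$ by $\beta\alpha_t$, $\eta/L$ and $\beta B/L^2$. We work in these units, with $0<\eta\le1$ and $B=1$. Another fixed value of $B$ changes only the constants.

We compare three settings.

- **(S) Approximate smoothness.** The loss $h\in[0,1]$ is differentiable and $1$-Lipschitz in $\theta$. The field $F=\nabla_\theta h$ satisfies $\|F(\theta,z)-F(\theta',z)\|\le\|\theta-\theta'\|+\eta$. These are the hypotheses of Theorem 5.3 of Xiao et al. (2022).
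- **(W) Weak attacks.** Assumption 4.1 holds, $h$ is given by (4.1), and $\eta=2L_z\epsilon$. The field is $F(\theta,z)=\nabla_\theta g(\theta,z^*)$, where the attack $z^*=z^*(\theta,z)$ is any point within distance $\epsilon$ of $z$.
- **(E) Exact attacks.** This is (W) with $z^*$ a maximizer in (4.1).

In each setting, $\mathcal G$ denotes the supremum of $|\mathcal E_{gen}|$ over all dimensions, distributions, losses and admissible attacks.

### 4.1 Basic Properties

**Lemma 4.1.** Let $G(\theta)=\theta-\alpha F(\theta,z)$ and $\delta=\|\theta-\theta'\|$.

1. *(Approximate linearity.)* In all settings there is a field $D$ with $\|D\|\le1$ such that
$$|h(\theta,z)-h(\theta',z)-\langle D(\theta',z),\theta-\theta'\rangle|\le\delta^2/2+\eta\delta.$$
2. *(Errors add linearly.)* In all settings, $\|G(\theta)-G(\theta')\|\le(1+\alpha)\delta+\alpha\eta$.
3. *(Errors add in squares.)* In (E),
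$$\|G(\theta)-G(\theta')\|^2\le\Big((1+\alpha)\delta+\frac{\alpha^2\eta}{1+\alpha}\Big)^2+\alpha^2\eta^2.$$

The first two items are essentially contained in Xiao et al. (2022). The third uses a property that approximate smoothness omits: a maximum of smooth functions has only convex kinks.

### 4.2 Replacing a Block of Samples

Define

$$
\Gamma_t=\prod_{s=t+1}^T(1+\alpha_s),\qquad w_t=\alpha_t\Gamma_t=\Gamma_{t-1}-\Gamma_t,\qquad \Lambda_k=\sum_{t>k}w_t .
$$

Thus $w_t$ is the size of step $t$ after the largest possible amplification, and $\Lambda_k=\Gamma_k-1$ for $k\le T$. The effect of the attack after step $k$ is measured by

$$
r_k=\eta\sum_{t>k}w_t\quad\text{in (S) and (W)},\qquad\quad r_k=\eta\Big(\sum_{t>k}w_t^2\Big)^{1/2}\quad\text{in (E)}.
$$

In both cases $r_k\le\Lambda_k$.

**Lemma 4.2 (Block stability).** Fix the index sequence. Let two datasets agree outside $J\subseteq[n]$, and suppose that no index in $J$ is used in the first $k$ steps. Put $W_J=\sum_{t:\,i_t\in J}w_t$. Then the two trajectories stay within distance $3r_k+2W_J$ at all times $t\le T$.

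The term $r_k$ does not depend on the size of $J$. The next lemma takes advantage of this.

**Lemma 4.3 (Block generalization).** Fix the index sequence and $k\ge0$. If no index in $I\subseteq[n]$ is used in the first $k$ steps, then

$$
\Big|\sum_{i\in I}\mathcal E_i\Big|\le10\Lambda_k+14\sqrt{|I|\Lambda_kr_k}+|I|\,(49r_k^2+14\eta r_k).
$$

Replacing one sample at a time would give a last term of order $|I|r_k$, which is linear in $\epsilon$.

## 5 Tight Generalization Bounds

### 5.1 Arbitrary Step Sizes

Let $m=\min\{n,T\}$, let $\mathcal K=\{1,2,4,\dots\}\cap[1,m]$, and put $s_k=\Lambda_k/k$.

**Theorem 5.1 (Upper bound).** In each setting and for every schedule,

$$
\mathcal G\le\frac1n+100\sum_{k\in\mathcal K}\frac kn\min\big\{1,\ r_k^2+\eta r_k+s_k+\sqrt{s_kr_k}\big\}.
$$

**Theorem 5.2 (Lower bound).** There is an absolute constant $c>0$ with the following property. In each setting, for every schedule and every $1\le k<T$, there is a problem with $d=\mathcal O(nT)$ such that

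$$
R_{\mathcal D}(\theta^T)-R_S(\theta^T)\ \ge\ c\,\frac{|\{i_1,\dots,i_k\}|}{n}\,\min\{1,\ r_k^2+\eta r_k\}
$$

for every $S$ in the support of $\mathcal D^n$ and every index sequence. Consequently,

$$
\mathcal G\ge\frac c2\,\Psi,\qquad \Psi:=\max_{1\le k\le n}\frac kn\min\{1,\ r_k^2+\eta r_k\}.
$$

In (E) and (W), one may prescribe any $p\in[1,\infty]$ and any $L_z,\epsilon$ with $2L_z\epsilon=\eta$, and the input dimension is $\mathcal O(n+\log T)$. In (E), the bound holds for every choice of maximizers. In (W), the attack always returns a strict local maximizer.

**Remark.** Since $\sqrt{sr}\le r^2+s^{2/3}$, Theorem 5.1 bounds $\mathcal G$ by $\mathcal O(\Psi\log 2n)$ plus a quantity that does not involve $\epsilon$. In this sense the two theorems match up to a logarithm for every schedule.

**Idea of the Construction.** The first $k$ steps record the set $A$ of samples seen so far. The attack then pushes the parameter in directions that encode $A$, and negative curvature amplifies each push. An exact attack uses a new orthogonal direction at every step, because a direction that has been used no longer maximizes the loss. A weak attack can reuse one direction. This accounts for the two definitions of $r_k$. Finally, samples outside $A$ incur a penalty along the encoded direction. A clock coordinate activates the penalty so late that SGD cannot undo the encoding.

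### 5.2 Diminishing Step Sizes

**Theorem 5.3.** Let $\alpha_t=q/t$ with $q>0$ and $q\ne1/2$. Let $T\ge2$ and $T^{-q}\le\eta\le1$. If $q<1/2$, assume also that $\eta\ge m^{-1/7}$. Define $M$ as follows.

| | (E) | (S) and (W) |
|---|---|---|
| $q>1/2$ | $(\eta T^q)^{2/(2q+1)}$ | $\eta^{1/q}\,T$ |
| $q<1/2$ | $(\eta T^q)^{2/(2q+1)}+\eta^2T^qm^{1/2-q}$ | $\eta^2T^{2q}m^{1-2q}$ |

Then, with positive constants that depend only on $q$,

$$
c_q\min\Big\{1,\frac Mn\Big\}\ \le\ \mathcal G\ \le\ C_q\min\Big\{1,\ \frac Mn+\frac{T^{q/(q+1)}}n\Big\}.
$$

The upper bound also holds when $\alpha_t\le q/t$, and it does not require $\eta\ge T^{-q}$.

The term $T^{q/(q+1)}/n$ is the bound of Hardt et al. (2016) for standard training. Theorem 5.3 therefore determines $\mathcal G$ up to constants whenever the attack term is the larger of the two. For $q=1$, this means $\eta\ge T^{-1/4}$ in (E), and $\eta\ge T^{-1/2}$ in (S) and (W).

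### 5.3 Further Discussion

**Table 1.** Orders of the generalization gap for non-convex losses with $\alpha_t=1/t$. All entries are capped at one.

| | Setting | Upper bound | Lower bound ($\eta T\ge1$) |
|---|---|---|---|
| Xiao et al. (2022), Thm. 5.3 | (S), (E) | $\eta T+T/n$ | none |
| Xiao et al. (2022), Thm. A.1 | (S), (E) | $\sqrt{\eta T/n}+\sqrt T/n$ | none |
| Lei et al. (2021) | weakly convex, covers (E) | $(T^2/n^3)^{1/5}$ | none |
| This paper | (S), (W) | $\eta T/n+\sqrt T/n$ | $\eta T/n$ |
| This paper | (E) | $(\eta T)^{2/3}/n+\sqrt T/n$ | $(\eta T)^{2/3}/n$ |

**Comparison with Xiao et al. (2022).** Under their hypotheses, the term $\sqrt{\eta T/n}$ can be replaced by its square, and by nothing of smaller order. Further progress requires more than approximate smoothness. Global optimality of the attack is enough to obtain (1.1), but local optimality is not. For fixed $\epsilon$ and $T=\Theta(n)$, the worst-case gap is $\Theta(n^{-1/3})$ with exact attacks and $\Theta(1)$ with locally optimal attacks.

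**Growth in $T$.** From their convex analysis, Xiao et al. (2022) suggested a speed between $\sqrt T$ and $T$. In the non-convex case, every exponent in this range occurs. Fix $\epsilon$ and let $T\le n$. For exact attacks, $n\mathcal G$ has order $\sqrt T$ when $q<1/2$, and order $T^{2q/(2q+1)}$ when $q>1/2$. For weak attacks it has order $T$.

## 6 Training Techniques

We now revisit, for non-convex losses, the three techniques that Xiao et al. (2022) examined in the convex case.

**Early Stopping.** Let $\alpha_t=1/t$, $n\to\infty$ and $T=o(n^2)$, so that standard training generalizes. By Theorem 5.3, $\mathcal G\to0$ in (E) if and only if $T=o(n^{3/2}/\eta)$. In (S) and (W), the condition is $T=o(n/\eta)$. Exact attacks thus allow $\sqrt n$ times as many epochs.

**Varying Step Size.** In (S) and (W), $r_k=\eta(\Gamma_k-1)$ does not depend on the order of the steps after step $k$. In (E) it does. Exchanging consecutive step sizes $\alpha_t>\alpha_{t+1}$, with $t>k$, decreases $r_k^2$ by $2\eta^2\Gamma_{t+1}^2\alpha_t\alpha_{t+1}(\alpha_t-\alpha_{t+1})$. An increasing order, as in the warm-up phase of a cyclic schedule, therefore minimizes $r_k$. The effect can decide whether the gap vanishes.

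**Corollary 6.1.** Fix $\eta$ and let $n\to\infty$. Take $n+\lceil\frac13n\ln n\rceil$ steps of size $1/n$, and insert a burst of $\lceil\sqrt n\rceil$ steps of size $n^{-1/2}$. In (E), $\mathcal G=\Theta(1)$ if the burst directly follows step $n$, and $\mathcal G=\Theta(n^{-1/6})$ if it comes last. In (S) and (W), $\mathcal G=\Theta(1)$ for both orders.

**Stochastic Weight Averaging.** Averaging can improve the worst-case attack term by at most a constant factor.

**Theorem 6.1.** Let $q=1$ and $T\ge20$. Both bounds of Theorem 5.3 remain valid when $\theta^T$ is replaced by $\hat\theta=\frac1T\sum_{t=1}^T\theta^t$.

## 7 Conclusion

**Limitations and Future Work.** We do not address whether the term for standard training is optimal. A logarithmic factor remains at $q=1/2$ and for general schedules, and Theorem 5.3 excludes very small $\eta$ when $q<1/2$. The lower bounds concern the generalization gap in the worst case, rather than the test accuracy of a particular network. The hard loss depends on $n$, $\epsilon$ and the schedule, and it uses one coordinate at very high precision. It is also not smooth in the input, which Assumption 4.1 allows. It would be interesting to know which architectures realize these rates.

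We have determined the worst-case cost of the attack in non-convex adversarial training. With step sizes $1/(\beta t)$, approximate smoothness yields $\eta T/n$, which is the correct order for weak attacks. For exact attacks, the correct order is $(\eta T)^{2/3}/n$.

## A Proofs

### A.1 Proof of Lemma 4.1

*Item 1.* In (S), take $D=\nabla h$ and integrate along the segment from $\theta'$ to $\theta$. In (W) and (E), take $D(\theta,z)=\nabla_\theta g(\theta,z)$. The function $h(\cdot,z)-g(\cdot,z)$ is a maximum of functions $g(\cdot,z')-g(\cdot,z)$, each of which is $L_z\epsilon$-Lipschitz. It is therefore $\eta/2$-Lipschitz, and the claim follows from the smoothness of $g$.

*Item 2.* Two attacks on $z$ are within distance $2\epsilon$ of each other. Hence $\|F(\theta,z)-F(\theta',z)\|\le\delta+\eta$ in all settings. Apply the triangle inequality.

*Item 3.* Let $z^*$ be the maximizer chosen at $\theta$. Then

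$$
h(\theta',z)\ge g(\theta',z^*)\ge h(\theta,z)+\langle F(\theta,z),\theta'-\theta\rangle-\delta^2/2 .
$$

Adding the same inequality with $\theta$ and $\theta'$ exchanged gives $\langle F(\theta,z)-F(\theta',z),\theta-\theta'\rangle\ge-\delta^2$. Therefore

$$
\|G(\theta)-G(\theta')\|^2\le\delta^2+2\alpha\delta^2+\alpha^2(\delta+\eta)^2=(1+\alpha)^2\delta^2+2\alpha^2\eta\delta+\alpha^2\eta^2 .
$$

Completing the square proves the claim. ∎

### A.2 Proof of Lemma 4.2

Let $\delta_t$ be the distance between the trajectories, and put $E_t=\Gamma_t\delta_t\ge\delta_t$. Then $E_t=0$ for $t\le k$, so we may assume $k<T$. Since $\|F\|\le1$, changing the sample at step $t$ changes the update by at most $2\alpha_t$.

In (S) and (W), Lemma 4.1(2) gives $E_t\le E_{t-1}+\eta w_t+2w_t\mathbf 1[i_t\in J]$. Summing proves the claim.

In (E), Lemma 4.1(3) gives

$$
E_t\le\sqrt{\big(E_{t-1}+\eta w_t^2/\Gamma_{t-1}\big)^2+\eta^2w_t^2}+2w_t\mathbf 1[i_t\in J].
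$$

For nonnegative numbers, $\sqrt{(a+b)^2+e^2}\le\sqrt{a^2+e^2}+b$. Induction on $t$ therefore yields

$$
E_t\le\eta\Big(\sum_{k<s\le t}w_s^2\Big)^{1/2}+\eta\sum_{k<s\le t}\frac{w_s^2}{\Gamma_{s-1}}+2\sum_{k<s\le t}w_s\mathbf 1[i_s\in J].
$$

Let $X=(\sum_{s>k}w_s^2)^{1/2}$. In the middle sum, the terms with $\Gamma_{s-1}>X$ add up to at most $X$. The other terms have indices in a final segment of $\{1,\dots,T\}$, and each is at most $w_s=\Gamma_{s-1}-\Gamma_s$. By telescoping, they also add up to at most $X$. Hence $E_t\le3\eta X+2W_J$. ∎

### A.3 Proof of Lemma 4.3

If $k\ge T$, then $\mathcal E_i=0$ for all $i\in I$. Assume $k<T$, and write $r=r_k>0$.

For $J\subseteq I$, let $\theta^J$ be the output when every $z_i$ with $i\in J$ is replaced by a fixed point. By Lemma 4.2, $\|\theta^T-\theta^J\|\le\delta_J:=3r+2W_J$. The vector $\theta^J$ is independent of $(z_i,z_i')_{i\in J}$. Thus, for $i\in J$,

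$$
\mathcal E_i=\mathbb E\big[h(\theta^T,z_i')-h(\theta^J,z_i')\big]-\mathbb E\big[h(\theta^T,z_i)-h(\theta^J,z_i)\big].
\tag{A.1}
$$

Given $\theta^J$, the vectors $D(\theta^J,z_i')-D(\theta^J,z_i)$, $i\in J$, are independent and centered, with second moment at most $2$. Their sum has expected norm at most $\sqrt{2|J|}$. Applying Lemma 4.1(1) to both terms of (A.1) gives

$$
\Big|\sum_{i\in J}\mathcal E_i\Big|\le\sqrt{2|J|}\,\delta_J+|J|(\delta_J^2+2\eta\delta_J).
\tag{A.2}
$$

Note that $\sum_{i\in I}W_{\{i\}}\le\Lambda_k$. If $W_{\{i\}}>r$, then (A.1) with $J=\{i\}$ and the Lipschitz property give $|\mathcal E_i|\le2\delta_{\{i\}}\le10W_{\{i\}}$. These indices contribute at most $10\Lambda_k$.

Group the remaining indices greedily, closing a block $J$ as soon as $W_J>r$. Every block has $W_J\le2r$, so $\delta_J\le7r$. There are at most $1+\Lambda_k/r\le2\Lambda_k/r$ blocks. By Cauchy–Schwarz, $\sum_J\sqrt{2|J|}\le2\sqrt{|I|\Lambda_k/r}$. Summing (A.2) over the blocks proves the lemma. ∎

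### A.4 Proof of Theorem 5.1

Fix the index sequence, and let $k^*$ be the largest power of two not exceeding $n$. For each power of two $k<k^*$, let $I_k$ contain the indices first used during steps $k+1,\dots,2k$. Let $I_{k^*}$ contain all indices not used in the first $k^*$ steps. Together with $\{i_1\}$, these sets partition $[n]$, and $|I_k|\le2k$.

Lemma 4.3 and the trivial bound $|\mathcal E_i|\le1$ give

$$
\Big|\sum_{i\in I_k}\mathcal E_i\Big|\le100\,k\min\{1,\ r_k^2+\eta r_k+s_k+\sqrt{s_kr_k}\}.
$$

The right side vanishes when $k\ge T$. Sum over $k$, add $|\mathcal E_{i_1}|\le1$, divide by $n$, and average over the index sequence. ∎

### A.5 Proof of Theorem 5.2

Steps 1–5 treat (E) and (W), and Step 6 treats (S). Let $c_0\le1/480$ be a sufficiently small absolute constant. The letter $C$ denotes absolute constants that do not depend on $c_0$. Set

$$
N=2n,\qquad \rho=c_0\min\{1,r_k\},\qquad a=\frac{\rho\eta}{r_k}\le c_0\eta,\qquad \Delta_0=\frac{c_0}{25}(\rho^2+\eta\rho).
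$$

The distribution $\mathcal D$ is uniform on $N$ points, which we label by $z\in[N]$. The parameter is $\theta=(\mu,v)$ with $v=(y,x)$. Here $\mu\in\mathbb R$ is a memory, $y\in\mathbb R$ is a clock, and $x\in\mathbb R^{160N}\otimes\mathbb R^T$. We start from $\mu^0=0$, $y^0=1/(8\Gamma_0)$ and $x^0=0$. Translating the loss gives any other starting point.

**Step 1: Directions.** By Hoeffding's inequality, a uniform word in $[16]^{10N}$ agrees with a given word in more than a quarter of the positions with probability at most $e^{-20N(3/16)^2}<2^{-N}$. We can therefore choose greedily $2^N$ words with pairwise agreement at most one quarter. Their normalized one-hot encodings give unit vectors $b_Q\in\mathbb R^{160N}$, indexed by $Q\subseteq[N]$, with

$$
0\le\langle b_Q,b_{Q'}\rangle\le1/4\qquad(Q\ne Q').
$$

Let $\pi_t=t$ in (E) and $\pi_t=1$ in (W). In both cases $\sum_{t>k}w_te_{\pi_t}=(r_k/\eta)\,u$ for a unit vector $u\in\mathbb R^T$. Define

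$$
U_Q=b_Q\otimes u,\qquad f_Q(v)=\langle U_Q,x\rangle+y-\frac18-\frac\rho2,\qquad K_z=\{v: f_Q(v)\le0\ \text{ for all }Q\not\ni z\}.
$$

Each $K_z$ is closed and convex, and contains $0$. We use three kinds of affine functions of $v$:

- the *idle* function $\ell_0=0$;
- the *writers* $\ell_{Q,t}=-a\langle b_Q\otimes e_t,x\rangle$, for $Q\subseteq[N]$ and $t\in[T]$;
- the *readers* $\ell_Q=c_0\eta f_Q$, for $Q\subseteq[N]$.

All have gradient norm at most $\sqrt2c_0\eta$. Let $\mathcal J_z$ index the idle function, all writers, and the readers with $Q\not\ni z$.

**Step 2: Memory.** For a history $H=(z^1,\dots,z^t)\in[N]^t$ with $0\le t\le T$, let

$$
\mu_H=\sum_{s=1}^t\gamma\alpha_s\frac{z^s}N\prod_{s'=s+1}^t(1-\gamma\alpha_{s'}).
$$

As a polynomial in $\gamma$, the $s$-th summand has degree exactly $t-s+1$. Distinct histories therefore give distinct polynomials. Choose

$$
0<\gamma\le\min\{c_0,\ 1/\max_t\alpha_t,\ \Delta_0/(10n)\}
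$$

so that all the numbers $\mu_H$ are distinct. They lie in $[0,1]$.

Each history $H$ of length $t-1$ designates an index $j(H)$. If $k<t\le T$, it designates the writer $(A,\pi_t)$, where $A=\{z^1,\dots,z^k\}$. Otherwise it designates the idle function. Choose smooth, compactly supported functions $\chi_j:\mathbb R\to[0,1]$ that equal $\mathbf 1[j=j(H)]$ near each $\mu_H$. Then choose $\kappa>0$ so small that $\kappa\chi_j$ and its first two derivatives are bounded by $c_0\eta\rho/20$ for every $j$.

**Step 3: The loss.** Let $P(v)$ be the radial function with $P(0)=0$ whose derivative at radius $s$ is

$$
-s\ \text{ on }[0,\tfrac14],\qquad -\tfrac12(\tfrac34-s)\ \text{ on }[\tfrac14,\tfrac34],\qquad 0\ \text{ on }[\tfrac34,\infty).
$$

Then $|P|\le3/32$ and $\|\nabla P\|\le1/4$, and the Hessian of $P$ has spectrum in $[-1,1/2]$ almost everywhere. Let $\zeta$ be a smooth radial cutoff with a fixed profile, equal to $1$ up to radius $1$ and to $0$ beyond radius $2$. We use it in any dimension. Define

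$$
\begin{aligned}
g_z(\theta)&=P(v)+\frac{c_0}2\zeta(v)\operatorname{dist}(v,K_z)^2+\frac\gamma2\zeta(\mu)\Big(\mu-\frac zN\Big)^2,\\
\phi_j(\theta)&=\zeta(v)\ell_j(v)+\kappa\chi_j(\mu).
\end{aligned}
$$

The function $\phi_j$ and its first two derivatives are bounded by $Cc_0\eta$. In particular, $|\phi_j|<\eta/8$.

There are $1+2^N(T+1)$ indices $j$. Let the input dimension $d_z$ be the base-two logarithm of this number, rounded up. By a volume argument, the $\ell_p$-ball of radius $\epsilon/2$ in $\mathbb R^{d_z}$ contains $2^{d_z}$ points at mutual distance at least $\epsilon/4$. Assign one such point $o_j$ to each $j$. Place the data points at positions $\xi_z\in\mathbb R^{d_z}$, and put

$$
\tau_j(\xi)=\Big[1-\frac8\epsilon\|\xi-o_j\|_p\Big]_+,\qquad \lambda_z(\xi)=\Big[1-L_z\big[\|\xi-\xi_z\|_p-\epsilon\big]_+\Big]_+ .
$$

The sets $\{\tau_j>0\}$ are disjoint and lie in the ball of radius $\epsilon$. Take the $\xi_z$ so far apart that the $\lambda_z$ have disjoint supports. The standard loss is

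$$
g(\theta,\xi)=\frac12+\sum_{z\in[N]}\Big(\lambda_z(\xi)\,g_z(\theta)+\sum_{j\in\mathcal J_z}\tau_j(\xi-\xi_z)\Big(\frac\eta8+\phi_j(\theta)\Big)\Big).
$$

We verify Assumption 4.1. Recall that $\frac12\operatorname{dist}(v,K_z)^2$ is convex. Its gradient $v-\Pi_{K_z}v$ is $1$-Lipschitz and has norm at most $\|v\|$.

- *Range and Lipschitz constant.* We have $|g-\frac12|\le\frac3{32}+\frac18+Cc_0\le\frac14$ and $\|\nabla_\theta g\|\le\frac14+Cc_0\le\frac12$.
- *Smoothness in $\theta$.* The gradient is locally Lipschitz, and the Hessian has no terms mixing $\mu$ and $v$. The $\mu$ block is bounded by $Cc_0$. For $\|v\|<1$, the $\phi_j$ are affine in $v$, so the $v$ block has spectrum in $[-1,\frac12+c_0]$ almost everywhere. For $\|v\|>1$, $P$ is constant and the $v$ block has norm at most $Cc_0$. Thus $\nabla_\theta g$ is $1$-Lipschitz in $\theta$, and so is each $\nabla g_z$.
- *Dependence on the input.* Because the supports are disjoint, $\nabla_\theta g$ is Lipschitz in $\xi$ with constant at most $L_z/2+(8/\epsilon)Cc_0\eta\le L_z$.

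Since $\eta/8+\phi_j>0$, each point $\xi_z+o_j$ with $j\in\mathcal J_z$ is a strict local maximizer of $g(\theta,\cdot)$. Moreover,

$$
h(\theta,\xi_z)=\frac12+\frac\eta8+g_z(\theta)+\max_{j\in\mathcal J_z}\phi_j(\theta).
\tag{A.3}
$$

The exact attacks are the points $\xi_z+o_j$ for which $j$ attains this maximum. In (W), we let the attack return $\xi_z+o_{j(H)}$ if $\mu=\mu_H$ for some $H$, and $\xi_z+o_0$ otherwise.

**Step 4: The trajectory.** Let $z^t$ be the label used at step $t$, and let $A=\{z^1,\dots,z^k\}$. Every $\chi_j'$ vanishes at every $\mu_H$. By induction, $\mu^t=\mu_{(z^1,\dots,z^t)}$ whichever indices the attack selects. If $\|v^{t-1}\|\le1/4$ and the attack selects $j$, then

$$
v^t=(1+\alpha_t)v^{t-1}-\alpha_t\big[c_0(v^{t-1}-\Pi_{K_{z^t}}v^{t-1})+\nabla\ell_j\big].
\tag{A.4}
$$

Define the ideal trajectory $\bar v^t=(\bar y^t,\bar x^t)$ by

$$
\bar y^t=\frac1{8\Gamma_t},\qquad \bar x^t=\frac a{\Gamma_t}\,b_A\otimes\sum_{k<s\le t}w_se_{\pi_s}.
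$$

It satisfies (A.4) with the designated index and without the projection term. Also $\|\bar x^t\|\le\rho/\Gamma_t$ and $\bar x^T=\rho U_A$, and every writer is nonpositive at every $\bar v^t$.

Let $t_1$ be the least $t\ge0$ with $\Gamma_t<1+8\rho$. It exists because $\Gamma_T=1$. We claim that $v^t=\bar v^t$ for $t\le t_1$. Suppose that $1\le t\le t_1$ and $v^{t-1}=\bar v^{t-1}$. For every $Q$,

$$
f_Q(\bar v^{t-1})\le\frac{\rho+1/8}{\Gamma_{t-1}}-\frac18-\frac\rho2<0 .
$$

So the projection term vanishes and all readers are negative. In (W), the attack selects the designated index by definition. In (E), the designated affine function is zero at $\bar v^{t-1}$, since $\bar x^{t-1}$ has no component along $e_t$. All other affine functions are nonpositive there, and only the designated index receives the bonus $\kappa$. It is therefore the unique maximizer, which proves the claim.

For $t>t_1$, the bracket in (A.4) differs from its ideal value by at most $c_0/4+\sqrt2c_0+c_0\le3c_0$, whichever index is selected. Multiplying (A.4) by $\Gamma_t$ and summing gives

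$$
\Gamma_t\|v^t-\bar v^t\|\le3c_0\sum_{s>t_1}w_s=3c_0(\Gamma_{t_1}-1)\le24c_0\rho\le\frac\rho{20}.
\tag{A.5}
$$

In particular $\|v^t\|\le\frac18+\rho+\frac\rho{20}\le\frac14$, so by induction (A.4) applies at every step.

**Step 5: The gap.** We have $f_A(\bar v^T)=\rho/2$, and $f_Q(\bar v^T)\le-\rho/4$ for $Q\ne A$. Each $f_Q$ is $\sqrt2$-Lipschitz, so (A.5) gives

$$
f_A(v^T)\ge0.4\rho,\qquad f_Q(v^T)<0\quad(Q\ne A).
$$

Let $\phi^*$ be the maximum of $\phi_j(\theta^T)$ over the idle function and the writers. It does not depend on $z$. By (A.5) and the choice of $\kappa$, we have $0\le\phi^*\le c_0\eta\rho/10$. There are two cases.

- If $z\in A$, then $v^T\in K_z$, and the maximum in (A.3) equals $\phi^*$.
- If $z\notin A$, the maximum in (A.3) equals $c_0\eta f_A(v^T)$. Projecting $v^T$ onto the half-space $\{f_A\le0\}$ increases no $f_Q$, because $\langle\nabla f_A,\nabla f_Q\rangle\ge0$. This projection thus lies in $K_z$, and $\operatorname{dist}(v^T,K_z)=f_A(v^T)/\sqrt2$.

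The memory term of $g_z$ lies in $[0,\gamma/2]$. Apart from this term, $h(\theta^T,\xi_z)$ takes one value on $A$ and another value off $A$. The second exceeds the first by

$$
\frac{c_0}4f_A(v^T)^2+c_0\eta f_A(v^T)-\phi^*\ \ge\ 0.04\,c_0\rho^2+0.3\,c_0\eta\rho\ \ge\ \Delta_0 .
$$

Let $\nu=|\{i_1,\dots,i_k\}|\ge1$. The set $A$ has empirical mass at least $\nu/n$ and population mass at most $\nu/(2n)$. Hence

$$
R_{\mathcal D}(\theta^T)-R_S(\theta^T)\ge\frac{\nu\Delta_0}{2n}-\frac\gamma2\ge\frac{\nu\Delta_0}{4n}+2\gamma .
\tag{A.6}
$$

Since $\Delta_0\ge\frac{c_0^3}{25}\min\{1,r_k^2+\eta r_k\}$, this proves the first claim in (E) and (W). For $k\le n$, both sampling schemes have $\mathbb E\nu\ge n(1-(1-1/n)^k)\ge k/2$. This gives the bound on $\mathcal G$.

**Step 6: Setting (S).** Start from the problem constructed for (W). Each history $H$ determines an iterate $\theta_H$, and these finitely many points are distinct. For each $z$, mollify the $Cc_0\eta$-Lipschitz function $\max_{j\in\mathcal J_z}\phi_j$, changing it by at most $\gamma/2$. Then add, for each $H$, the term

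$$
\zeta\big((\theta-\theta_H)/\sigma\big)\,\langle e_{H,z},\theta-\theta_H\rangle,
$$

where the vector $e_{H,z}$ is chosen to make the gradient at $\theta_H$ equal to $\nabla\phi_{j(H)}(\theta_H)$. We have $\|e_{H,z}\|\le Cc_0\eta$. For small $\sigma$, the added terms have disjoint supports, absolute value at most $\gamma/2$, and gradient norm at most $Cc_0\eta$. Call the resulting smooth function $\psi_z$.

The loss $\tilde h(\theta,z)=\frac12+\frac\eta8+g_z(\theta)+\psi_z(\theta)$ takes values in $[0,1]$ and is $1$-Lipschitz. It satisfies (S), because $\nabla g_z$ is $1$-Lipschitz and $\|\nabla\psi_z\|\le Cc_0\eta\le\eta/2$. SGD on $\tilde h$ follows the trajectory of (W). Finally, $|\tilde h-h|\le\gamma$, so (A.6) leaves a gap of at least $\nu\Delta_0/(4n)$. ∎

### A.6 Proof of Theorem 5.3

Constants in this proof depend on $q$. From $x-x^2/2\le\ln(1+x)\le x$ for $x\ge0$, we get $\Gamma_t\asymp(T/t)^q$ and $w_t\asymp T^qt^{-q-1}$ for $t\ge1$. Let $\omega=q+\frac12$ in (E), and $\omega=q$ otherwise. Put

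$$
k_0=T^{q/(q+1)}\ge1,\qquad k_1=(\eta T^q)^{1/\omega}\le T,\qquad \bar s_k=(k_0/k)^{q+1},\qquad \bar r_k=(k_1/k)^\omega .
$$

Then $s_k\lesssim\bar s_k$ and $r_k\lesssim\bar r_k$. These estimates persist for smaller steps, because $w_t$ is nondecreasing in every step size. For $\alpha_t=q/t$ and $k\le T/2$, the terms with $k<t\le2k$ alone give $r_k\gtrsim\bar r_k$.

*Upper bound.* Geometric summation gives, for $K>0$,

$$
\sum_{k\in\mathcal K}k\min\{1,(K/k)^\lambda\}\lesssim_\lambda
\begin{cases}K,&\lambda>1,\\ K^\lambda m^{1-\lambda},&0<\lambda<1.\end{cases}
$$

The second estimate also holds without the minimum. We treat the four terms of Theorem 5.1 separately.

1. The term $\bar s_k$ contributes $\mathcal O(k_0)$.
2. The term $\bar r_k^2$ contributes $\mathcal O(k_1)$ if $2\omega>1$. Otherwise we are in (S) or (W) with $q<1/2$, and it contributes $\mathcal O(\eta^2T^{2q}m^{1-2q})$.
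3. In (S) and (W), $\eta\bar r_k\le\bar r_k^2$. In (E), the term $\eta\bar r_k$ contributes $\mathcal O(k_1)$ if $q>1/2$, and $\mathcal O(\eta^2T^qm^{1/2-q})$ if $q<1/2$.
4. We have $\sqrt{\bar s_k\bar r_k}\le(\max\{k_0,k_1\}/k)^{(q+1+\omega)/2}$. If $q+\omega>1$, this term contributes $\mathcal O(k_0+k_1)$, and $k_1\le M$. Otherwise $q<1/2$, and the contribution is at most $\sqrt\eta\,T^qm^{(1-q-\omega)/2}\log_2(2m)$. The condition $\eta\ge m^{-1/7}$ gives $\sqrt\eta\log_2(2m)\lesssim\eta^2m^{1/4}$. The contribution is then $\mathcal O(\eta^2T^qm^{1/2-q})$ in (E), and $\mathcal O(\eta^2T^qm^{3/4-q})$ in (S) and (W). Both are $\mathcal O(M)$.

Thus $n\mathcal G\lesssim M+k_0$. The bound $\mathcal G\le1$ is trivial.

*Lower bound.* Since $k_1\ge1$, the integer $k=\lfloor\min\{k_1,n,T/2\}\rfloor$ satisfies $k\ge\frac14\min\{k_1,n\}$ and $r_k\gtrsim1$. Theorem 5.2 gives $\mathcal G\gtrsim\min\{1,k_1/n\}$, which settles $q>1/2$.

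For $q<1/2$, use also $k=\lfloor\min\{n,T/2\}\rfloor\asymp m$. Either $m=n$, or $m=T$ and $\bar r_m\le1$. In both cases Theorem 5.2 gives

$$
\mathcal G\gtrsim\min\{1,\ m(\bar r_m^2+\eta\bar r_m)/n\}.
$$

In (E), $m\eta\bar r_m=\eta^2T^qm^{1/2-q}$. In (S) and (W), $m\bar r_m^2=\eta^2T^{2q}m^{1-2q}$. These are the remaining terms of $M$. ∎

### A.7 Proof of Corollary 6.1

For both orders, $\Gamma_0\asymp\Gamma_n\asymp n^{1/3}$. In (S) and (W), $r_n\to\infty$, so Theorem 5.2 gives $\mathcal G=\Theta(1)$.

Consider (E). If the burst directly follows step $n$, it contributes order $\sqrt n\cdot n^{-1}\cdot n^{2/3}=n^{1/6}$ to $\sum_{t>n}w_t^2$. Again $r_n\to\infty$ and $\mathcal G=\Theta(1)$.

If the burst comes last, it contributes order $n^{-1/2}$. The small steps contribute a geometric sum of order $\Gamma_0^2/n\asymp n^{-1/3}$, with or without the first $n$ of them. Hence $r_0\asymp r_n\asymp n^{-1/6}$. Theorem 5.2 with $k=n$ gives $\mathcal G\gtrsim n^{-1/6}$. Lemma 4.3 with $k=0$ and $I=[n]$ gives $\mathcal G\lesssim n^{-2/3}+n^{-5/12}+n^{-1/6}$. ∎

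### A.8 Proof of Theorem 6.1

Lemma 4.2 holds at all times, so it also bounds the distance between the averages. The proof of the upper bound is therefore unchanged.

For the lower bound, note that $\Gamma_t=(T+1)/(t+1)$, and take $k=\lfloor\min\{k_1,n,T/20\}\rfloor$. We modify the construction in A.5 as follows.

- Delete the clock and the readers, and define $K_z$ using $f_Q(x)=\langle U_Q,x\rangle-\rho/3$.
- Designate writers only at steps $k<t\le2k$, and the idle function at all other steps.
- Define $u$, $\rho$ and $a$ using only the steps $k<t\le2k$ in the sum for $r_k$. By A.6, $\rho$ is bounded below by an absolute constant.
- Take $\Delta_0=c_0\rho^2/100$.

The verification of Assumption 4.1 is the same. For $t\le2k$ we have $\Gamma_t\ge3$, so $\bar x^t\in K_z$ for all $z$. The first argument in Step 4 then gives $x^t=\bar x^t$ up to time $2k$. In particular, $x^{2k}=\rho U_A/\Gamma_{2k}$.

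Suppose that $t>2k$ and $x^{t-1}=\vartheta_{t-1}U_A$ with $0\le\vartheta_{t-1}\le\rho/\Gamma_{t-1}$. All writers are nonpositive at this point, so the attack selects the idle function. The vector $x^{t-1}-\Pi_{K_z}x^{t-1}$ equals $0$ if $z\in A$, and $[\vartheta_{t-1}-\rho/3]_+U_A$ otherwise. Hence $x^t=\vartheta_tU_A$ with $0\le\vartheta_t\le\rho/\Gamma_t$.

The quantity $\Gamma_t\vartheta_t$ decreases only when $\Gamma_{t-1}<3$, and then by at most $c_0\rho w_t$. These $w_t$ sum to at most $2$. Thus $\vartheta_t\ge(1-2c_0)\rho\,t/T$ for all $t\ge2k$. Since $2k\le T/10$, the average $\hat x$ satisfies

$$
\langle U_A,\hat x\rangle\ge(1-2c_0)\frac\rho{T^2}\sum_{t=2k}^Tt\ge0.49\rho,\qquad \langle U_Q,\hat x\rangle\le\frac\rho4\quad(Q\ne A).
$$

As in Step 5, $\operatorname{dist}(\hat x,K_z)$ equals $0$ for $z\in A$, and equals $f_A(\hat x)\ge0.15\rho$ for $z\notin A$. The maximum in (A.3) no longer depends on $z$. So the two values of the loss differ by at least $\frac{c_0}2(0.15\rho)^2\ge\Delta_0$, and (A.6) holds for $\hat\theta$. The expected gap is therefore $\Omega(k/n)=\Omega(\min\{1,M/n\})$. Step 6 transfers this bound to (S), since the approximation there is uniform in $\theta$. ∎
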